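# Computing Approximate Equilibria of Continuous Two-Player Colonel Blotto Games with Player-Specific Values Is PPAD-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Bichler and Ghosh gave a fully polynomial-time approximation scheme (FPTAS) for the continuous two-player Colonel Blotto game with common battlefield values. They asked whether one exists when the values are player-specific. We prove that computing an $\varepsilon$-Nash equilibrium is then PPAD-hard, for unequal budgets and $\varepsilon$ inverse-polynomial in the number of battlefields. The hard games use the classical rules: budgets are divisible, the higher bid wins, and ties are split equally. An FPTAS would therefore solve every problem in PPAD in polynomial time, using randomness if its strategies are given only by samplers.

## 1 Introduction

In a Colonel Blotto game, two players simultaneously spread fixed budgets over several battlefields, and each battlefield goes to the higher bidder. Bichler and Ghosh [BG26b] recently gave an FPTAS for divisible budgets when the players agree on what each battlefield is worth. For player-specific values, their algorithms need a General Lotto equilibrium that can be coupled to respect the budgets. They leave open whether an FPTAS exists for two players with arbitrary player-specific values.

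There are reasons to expect one. Every battlefield follows the same rule and is described by only two numbers. Under regularity conditions on the values, a game with many battlefields behaves like its Lotto relaxation, whose equilibria depend on two parameters [KR21, VLS19]. The discrete game is hard [BG26c], but that reduction builds its gates from the gain of moving one troop. A continuous game has no such unit.

We show that the continuous game is hard nonetheless.

### 1.1 Our results

**Theorem 1.** *There is a polynomial-time reduction from the PPAD-complete problem Pure-Circuit to continuous two-player Colonel Blotto games with positive player-specific values and unequal budgets. If the game has $F$ battlefields, then every $F^{-64}$-Nash equilibrium yields a solution of the Pure-Circuit instance in polynomial time.*

*Only the distribution of one player's bid on one battlefield is needed. The recovery is deterministic if the CDF of this bid can be evaluated in polynomial time. It succeeds with high probability if the bid can only be sampled.*

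**Corollary 2.** *Suppose these games have an FPTAS whose output strategies can be sampled in polynomial time. Then every problem in PPAD has a randomized polynomial-time algorithm. If the scheme is deterministic and its marginal CDFs can be evaluated in polynomial time, then $\mathrm{PPAD}\subseteq\mathrm{FP}$.*

We do not prove that $\varepsilon$-Nash equilibria always exist with player-specific values, and the theorem does not need this. The reduction uses only a weaker equilibrium condition, which always has a solution (Section 4.2).

### 1.2 Further related work

The closest result is [BG26c], which proves PPAD-completeness for two players with player-specific values and indivisible troops. Earlier reductions, also for discrete games, use more players or more general battlefield payoffs [BG26a, PK26]. For divisible budgets, Perchet, Rigollet and Le Gouic [PRL24] couple the Lotto marginals of [KR21]. In our games, the stronger player can match the weaker player's entire budget on almost every battlefield. Roberson [Rob06] analyzed this regime for equal values.

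Our source problem is a variant of the threshold games of [PP21], reduced from Pure-Circuit in the spirit of [DFHM22]. We also use two standard tools: majorization [HLP34] and Shapley–Folkman rounding [Sta69].

## 2 Model and preliminaries

Players $A$ and $B$ each have a budget and a positive value for every battlefield. An allocation is a nonnegative real vector whose sum is at most the budget. The higher bidder receives its own value for the battlefield, and a tie gives each player half of its value. With each player's values scaled to sum to one, an $\varepsilon$-Nash equilibrium is a pair of mixed strategies from which no deviation gains more than $\varepsilon$.

### 2.1 Threshold circuits

A Pure-Circuit instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ as follows.

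- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

Finding a solution is PPAD-complete [DFHM22, Theorem 2.1].

A *threshold circuit* has nodes $1,\dots,n$. Node $k$ has a set $\mathrm{In}(k)$ of one or two other nodes and a threshold $b_k\in\{\frac14,\frac12,\frac34\}$. A vector $\xi\ge0$ is a *$\tau$-solution* if, for every $k$,
$$\sum_{l\in \mathrm{In}(k)}\xi_l\le b_k-\tau\ \Rightarrow\ \xi_k\ge1-\tau,\qquad \sum_{l\in \mathrm{In}(k)}\xi_l\ge b_k+\tau\ \Rightarrow\ \xi_k\le\tau .$$

**Lemma 3.** *Pure-Circuit reduces to finding a $\frac1{10}$-solution.*

*Proof.* Read $\xi_k\le0.1$ as $0$, $\xi_k\ge0.9$ as $1$, and anything else as $\bot$. A NOR gate is a node with threshold $\frac12$. For a PURIFY gate, feed the input to two new nodes with thresholds $\frac14$ and $\frac34$. Feed each of these to one output, with threshold $\frac12$. Pure inputs are copied. Every input is at least $0.35$ or at most $0.65$, so one output is pure. ∎

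### 2.2 Error terms and rearrangements

We assume that $n$ is large and set
$$\Gamma=n^{C_1},\qquad v=\Gamma^{-C_2},\qquad N=v^{-C_3},\qquad \epsilon=N^{-20}.$$
The integers $C_1,C_2,C_3$ are chosen sufficiently large, in this order. There are three kinds of error.

- We write $a\lesssim b$ or $a=O(b)$ if $a\le n^{c}b$ for an absolute constant $c$. The hidden factor does not involve $\Gamma$.
- A quantity is *small* if its magnitude is at most $v^{c}$ for an absolute $c>0$. We write $\approx$ for equality up to a small error. For functions, the error is measured in $L^1$ on the stated interval.
- A quantity is *negligible*, written $\mathrm{negl}$, if its magnitude is at most $N^{-c}$ for an absolute $c>0$.

The proof has boundedly many steps. We may therefore assume that $\sqrt\Gamma$ exceeds every factor hidden by $\lesssim$, that a small quantity times $\Gamma^{O(1)}$ is small, and that a negligible quantity times $v^{-O(1)}$ is negligible.

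The *decreasing rearrangement* of a random variable $X\ge0$ is $t\mapsto\inf\{z\ge0:\Pr[X>z]\le t\}$. We call its argument a *rank*.

## 3 Technical overview

**Bids that copy other bids.** The game has a *front*, a much less valuable *flank*, and many *forts*. Player $B$ has budget $M$. Player $A$ can bid $M$ on every fort and has one unit left. To bid more on the front, $A$ must leave *deficits* on forts. Player $B$ can exploit a deficit larger than $e$ by bidding $M-e$ there, and keeps $e$ for the front.

These incentives force the deficit on a fort to copy the distribution of $A$'s own front bid, with all probabilities scaled down. Large front bids are thus financed by copies of smaller and more likely ones. This creates four *levels*, where level $g$ has bids of order $N^g$ and probability of order $N^{-2g}$.

**Windows.** Section 5 determines the front bid up to mean-preserving contractions inside certain intervals of ranks. Each node has a *value window* at level 1 and a *gate window* at level 2. The value of the node records the distribution in its value window. A uniform distribution means $1$, and one concentrated at the two ends means $0$.

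**The flank.** Player $B$ moves more budget to the flank where $A$'s front bids are sparse, which draws $A$ to those bids. Section 7 shows that the bids in a window therefore become uniform, unless the available deficits prevent it. If they do prevent it, the marginal price of budget rises sharply inside the window.

**Gates.** The deficits available in a gate window copy the value windows of its inputs. They permit a uniform distribution when the inputs sum to less than the threshold. Otherwise the price rise passes down to the node's own value window and pushes the bids there to the two ends. The flank effect is $\Gamma$ times stronger at level 2 than at level 1, so the price rise prevails.

Player-specific values let us program the two directions separately. The values of $B$ determine how bids are copied upward, and those of $A$ determine how prices pass downward.

## 4 The game

### 4.1 Construction

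Choose $n+1$ distinct primes in $(n^2,2n^2)$, and divide them by $n^2$ to obtain $q_0,\dots,q_n\in(1,2)$. Put
$$w=n^{-6},\qquad\zeta=10^{-3},\qquad\omega=\tfrac12+\tfrac\zeta2(1-2\zeta+10^{-12}).$$
Each fort has a *color* $i$, with parameters $r_i,m_i,\sigma_i$. In the table, $k$ ranges over $[n]$.

| Color | $r_i$ | $m_i$ |
|---|---|---|
| main, written $*$ | $1/10$ | $1$ |
| step $(k,j)$, $j\in\{0,\pm\frac12,\pm1\}$ | $q_k(1+jw)$ | $1$ |
| steps $(0,\pm\zeta)$ | $q_0(1\pm\zeta w)$ | $10^{12}$ |
| steps $(0,\pm\omega)$ | $q_0(1\pm\omega w)$ | $10^{15}$ |
| link $l\to k$, $l\in\mathrm{In}(k)$ | $q_k/(10q_l)$ | $m_{lk}=1600$ |
| link $0\to k$ | $q_k/(10q_0)$ | $m_{0k}=800\lvert\mathrm{In}(k)\rvert-200b_k$ |
| borders $(k,\pm)$ | $10/(q_k(1\pm w))$ | $1$ |
| auxiliary | $10^4$ | $1$ |
| pin of $i$, for $i$ main, a link, or a step with $j\ne0$ | $10^{-4}/r_i$ | $1$ |
| first stop | $10^{-6}$ | $1$ |
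| second stop | $10^{-12}$ | $1$ |

Set $\sigma_*=1/20$. Set $\sigma_i=\Gamma^{-2}$ for the first stop and $\sigma_i=\Gamma^{-3}$ for all other colors. Let
$$m=\sum_i m_i,\qquad \bar m=\sum_{i,j,l}m_im_jm_l\min\{1,r_ir_jr_l\}\le m^3-0.999 .$$

There are $n_i=m_iN$ forts of color $i$. Each is worth $V_i=m_iN^2/\sigma_i$ to $A$ and $W_i=N^2/r_i$ to $B$, so $V_i\ge2W_i$. The front is worth $1$ to both players, and the flank is worth $v$ to both. Player $B$ has budget $M=\bar mN^3$, and $A$ has budget $1+mNM$.

We work with these unscaled values. Each player's values sum to at most $N^4$, so an $F^{-64}$-Nash equilibrium has unscaled regret at most $N^{-60}$.

### 4.2 Reduced profiles

Write $x,\hat x$ for $A$'s bids on the front and flank, and $y,\hat y$ for $B$'s. The *deficit* on a fort is $(M-A\text{'s bid})_+$. Thus $x+\hat x$ is at most one plus the sum of the deficits.

Suppose both strategies are invariant under permuting the forts of each color. Award all ties to $A$, and define
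$$K(z)=\Pr[y\le z],\quad \hat K(z)=v\Pr[\hat y\le z],\quad H_i(d)=V_i\Pr[B\text{ bids more than }M-d],$$
$$L(z)=\Pr[x\ge z],\quad \hat L(z)=v\Pr[\hat x\ge z],\quad R_i(e)=W_i\Pr[\text{the deficit exceeds }e].$$
Here $H_i$ and $R_i$ refer to any one fort of color $i$.

A *bundle* is a vector of deficits. Its *total* is their sum, and its *cost* is the sum of the corresponding values $H_i(d)$. The *net payoff* of $A$ is $K(x)+\hat K(\hat x)-\text{cost}$. The *net loss* of $B$ is $L(y)+\hat L(\hat y)$ minus its expected winnings on forts.

Among allocations that leave at least $\epsilon$ unspent, let $u\ge0$ be the supremum net payoff and $\kappa$ the infimum net loss. An invariant profile is *reduced* if two conditions hold, both in expectation and with probability at least $1-\epsilon$ over the player's own allocation:

- the net payoff of $A$ is at least $u-\epsilon$;
- the net loss of $B$ is at most $\kappa+\epsilon$.

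Reduced profiles always exist. Restrict bids to multiples of $\epsilon/F$, award ties to $A$, and take an equilibrium invariant under the symmetries of this finite game [Nas51]. Every deviation that leaves $\epsilon$ unspent can be rounded up to the grid.

**Lemma 4.** *Randomly permuting the forts within each color turns an $F^{-64}$-Nash equilibrium into a reduced profile. The distribution of $x$ is unchanged.*

*Proof.* Let $\pi_i$ be $B$'s expected share of the forts of color $i$, summed over these forts. Its new value is the same whether $A$, $B$, or both permute that color. The players' preferences over $\pi_i$ are opposed, so it changes by at most $N^{-60}$. Best-response values do not increase, by convexity. The new regrets are therefore at most $N^{-56}$.

For an allocation of $A$, let $\tau$ be the expected $A$-value of its ties. If it has unspent budget or a bid above $M$, then $A$ can gain nearly $\tau/2$ by raising its bids slightly. Otherwise it has at least $N$ positive bids. Slightly lowering the one with the least valuable tie and raising the others gains nearly $\tau/2-\tau/N$. Hence $\mathbb E\tau\le3N^{-56}$.

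Ties are worth no more to $B$ than to $A$. The conditions now follow from Markov's inequality. ∎

From here on, fix a reduced profile.

## 5 The coarse structure of an equilibrium

### 5.1 Levels

Let $Z$, $\hat Z$ and $d_i$ be the decreasing rearrangements of $x$, $\hat x$ and the deficit on a fort of color $i$. Attach to $A$'s allocation a uniformly distributed rank $t$ with $x=Z(t)$. Put
$$\rho_i=1/W_i,\qquad D_i(\tau)=d_i(\rho_i\tau),\qquad S(t)=\mathbf 1[t<1]+\sum_in_id_i(t).$$
Then $R_i(e)>\tau$ if and only if $e<D_i(\tau)$. We call $S$ the *supply*. Feasibility gives
$$\mathbb E[(x+\hat x)\mathbf 1_{\mathcal E}]\le\int_0^tS\qquad\text{whenever }\Pr[\mathcal E]\le t.\tag1$$
For $d\le M/2$, player $B$ bids more than $M-d$ on at most one fort, and then $y<d$. Hence
$$\sum_i\frac{\sigma_i}NH_i(d)\le K(d).\tag2$$
For $f\in\{Z,\hat Z,S,D_i\}$, write $f^g(t)=N^{-g}f(N^{-2g}t)$.

**Lemma 5.**

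*(a) We have $\Gamma^{-9}N^{-6}\lesssim u\le\kappa+2\epsilon\lesssim N^{-6}$. For $g=1,2,3$, the bundle with all deficits equal to $(1-\epsilon)(mN)^{g-1}$ costs at most $\Gamma^{O(1)}N^{2g-6}$.*

*(b) We have $D_i(t+vt')\le Z(t)+\hat Z(t')+\epsilon$. If $t+vt'<\kappa$, then $Z(t)+\hat Z(t')\ge M-\epsilon$.*

*(c) For $g\le4$ and each $f$ above, $\int_0^tf^g\lesssim\min\{t,1\}+(1+t)/N$.*

*Proof.* Let $V=\max_iV_i$. By (2), the bundle with all deficits equal to $d\le M/2$ costs at most $VK(d)$. Thus $K(mNd)\le u+VK(d)$. Since $K(1-\epsilon)\le u$, we get $K((1-\epsilon)(mN)^g)\le(2V)^gu$ for $g\le3$. For $g=3$ the left side is one, which bounds $u$ from below.

The front and flank contribute equally to $A$'s expected net payoff and $B$'s expected net loss. With $\pi_i$ the expected number of forts of color $i$ won by $B$, this gives
$$\kappa-u\ge\sum_i(V_i-W_i)\pi_i-2\epsilon.\tag3$$
In particular, $\kappa>0$.

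For (b), let $B$ bid just above $Z(t)$ and $\hat Z(t')$, and put all but $\epsilon$ of the remainder on one fort. If this is affordable, its net loss is at least $\kappa$. Both claims follow.

For (c), let $T$ be the decreasing rearrangement of $x+\hat x$. By (b), $D_i(2t)\le2T(t)+\epsilon$. Together with (1), this shows that the concave function $I(s)=\int_0^sS$ satisfies
$$I(s)\le2\min\{s,1\}+O(1/N)\,I(N^2s).$$
Iterating gives (c) for $S$, and hence for the other functions.

Finally, (b) gives $T(\kappa/2)\ge M/3$. By (c) at level 3, $\kappa\lesssim N^{-6}$. The cost bound follows. ∎

We repeatedly use two consequences. For $t\ge1/N$ we have $f^g(t)\lesssim\min\{1,1/t\}+1/N$. Also, $D_i(\tau)\le\epsilon$ for $\tau\ge1+v$.

Define *caps* on deficits by $c_3=N^{5/2}$, $c_2=c_3/(2mN)$, $c_1=c_2/(2mN)$ and $c_0=0$. Part (c) at level $g+1$ gives
$$\mathbb E[\text{sum of the deficits exceeding }c_g]\lesssim N^{-g-1},\qquad \Pr[\text{some deficit exceeds }c_g]\lesssim N^{-2g-1/2},\tag4$$
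where the second bound is for $g\ge1$.

### 5.2 A duality argument

For a price $\mu$, consider the bundles with entries in $[0,c_3]$ that maximize $\mu\cdot\text{total}-\text{cost}$. The problem separates over forts, and each $H_i$ is lower semicontinuous. Let $\bar\lambda$ be the price at which the optimal total passes $M$. Switching forts one at a time from their smallest to their largest maximizer gives an optimal bundle with total in $[M,M+c_3]$.

This bundle lets $A$ win the front surely, so it costs at least $1-u$. Its objective value is nonnegative, so $\bar\lambda\gtrsim N^{-3}$.

A *word* $\alpha$ is a sequence of colors, and $r_\alpha,\rho_\alpha,\sigma_\alpha$ denote products over the word. Define
$$\lambda(t)=\lambda_0\sum_{|\alpha|\le3}\sigma_\alpha N^{-|\alpha|}\,\mathbf 1[t<\kappa/\rho_\alpha],$$
with $\lambda_0=\bar\lambda(1-O(1/N))$ chosen so that $\lambda=\bar\lambda$ on $(0,\kappa)$. For $t\ge\kappa$,
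$$\lambda(t)\le\sum_i\frac{\sigma_i}N\lambda(\rho_it).\tag5$$

Let $t_4=0$ and $t_3=n^{c}N^{-6}$, for a sufficiently large constant $c$. Let $t_2=t_3/\max\rho_i$, $t_1=t_2/\max\rho_i$ and $t_0=1$. On $(t_{g+1},t_g]$ we have $\lambda\lesssim\bar\lambda N^{g-3}$. On this interval, put
$$\varphi_i(t)=\max_{0\le d\le c_g}\{\lambda(t)d-H_i(d)\}\ge0,\qquad \gamma_i(t)=\varphi_i(t)-\lambda(t)d_i(t)+H_i(d_i(t)).$$
The *gap* $\gamma_i$ measures how far the actual deficit is from optimal at price $\lambda(t)$.

*Level-$g$ units* measure bids in units of $N^g$ and $A$'s probabilities in units of $N^{-2g}$. They measure $B$'s probabilities and $A$'s payoffs in units of $\bar\lambda N^{2g-3}$. A superscript $g$ indicates these units. Also put $\bar\kappa=N^6\kappa$ and
$$h_i^g(d)=\frac{H_i(N^gd)}{\bar\lambda N^{2g-2}},\qquad \gamma_i^g(\tau)=\frac{\gamma_i(\rho_iN^{-2g}\tau)}{\bar\lambda N^{2g-2}},\qquad \lambda^g(t)=\frac{\lambda(N^{-2g}t)}{\bar\lambda N^{g-3}}.$$
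Up to $O(1/N)$, and for $t\ge1/N$ in the second formula,
$$S^{g+1}(t)=\sum_im_iD_i^g(t/r_i),\qquad \lambda^g(t)=\sum_{|\alpha|=3-g}\sigma_\alpha\mathbf 1[t<\bar\kappa/r_\alpha].\tag6$$

The *tight ranks* of level $g$ are the numbers $1/r_\alpha$ with $|\alpha|=3-g$. Finally, let
$$\eta_1=v\Gamma^2,\qquad\eta_2=v\Gamma^3.$$

**Lemma 6.**

*(a) We have $\bar\kappa\approx1$, and $Z^3\approx\bar m$ on $[0,1]$. At every tight rank $t$ of level $g$, $\int_0^tZ^g\approx\int_0^tS^g$.*

*(b) If $|\alpha|=3-g$ and $\alpha$ ends in $i$, then $D_i^g\approx Z^g$ on $[0,1/r_\alpha]$. On intervals of length $O(1)$, $S^1(t)\approx\sum_im_i\mathbf 1[t<r_i]$.*

*(c) For $g\le2$ and every color, $\int|\gamma_i^g|\lesssim\eta_2$.*

*(d) For $g=1,2$, $\Delta\ge v$ and $t\lesssim1$,*
$$\hat L^g(\Delta)\lesssim\eta_g\eta_2/\Delta,\qquad\int_0^t(D_i^g-Z^g)_+\lesssim\sqrt{\eta_g\eta_2}.$$

*Proof.* **One inequality for all levels.** Let $t>t_3$. Take the bundle of maximizers in $\varphi_i(t)$, and let $z=1-\epsilon+\text{total}$. Then $K(z)-\text{cost}\le u$, and $z$ is within the cap at every rank $\rho_it$. By (2) and (5),
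$$(1-\epsilon)\lambda(t)+\sum_in_i\varphi_i(t)\le u+\lambda(t)z-K(z)\le u+\sum_i\frac{\sigma_i}N\varphi_i(\rho_it).$$
For $t<\kappa$, the left side is at most $u-1+\bar\lambda(M+c_3+1)$, by the choice of $\bar\lambda$. For $\kappa\le t\le t_3$, it is $O(\bar\lambda c_3)$.

Integrate over $(0,1)$ and put $\theta_i=1-W_i/V_i\in[\frac12,1]$. We have $\sigma_i/(N\rho_i)=(1-\theta_i)n_i$ and $V_i\pi_i=n_i\int H_i(d_i)$. Adding (3) therefore gives
$$\int_0^1\lambda+\sum_i\theta_in_i\int_0^1\big(\varphi_i+H_i(d_i)\big)\le\bar\lambda M\kappa+\bar\lambda N^{-3}\,\mathrm{negl}.$$

Substitute $\varphi_i+H_i(d_i)=\gamma_i+\lambda d_i$, expand $\lambda$ over words, and divide by $\lambda_0N^{-3}$. The resulting words of length four contribute $O(1/N)$. We obtain
$$\sum_i\frac{\theta_in_i}{\lambda_0N^{-3}}\int\gamma_i+\int_0^{\bar\kappa}(S^3-\bar m)+\sum_{1\le|\alpha|\le3}\sigma_\alpha\int_0^{\bar\kappa/r_\alpha}(S^g-D_i^g)\le\mathrm{negl},$$
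where, in the last sum, $g=3-|\alpha|$ and $i$ is the last color of $\alpha$.

The gap $\gamma_i$ is negative only where $d_i$ exceeds its cap, and there it is at least $-\lambda d_i$. By (4), these negative parts contribute negligibly. Let
$$E=\mathrm{negl}+\int_0^{\bar\kappa}(\bar m-Z^3)_++\max_{g\le2,\ i}\int_0^{10^{36}\bar\kappa}(D_i^g-Z^g)_+.$$
By (1), $\int_0^t(S^g-Z^g)\ge0$. Hence each of the following quantities is $O(E)$, including the third one for the empty word:
$$\int|\gamma_i^g|,\quad \int_0^{\bar\kappa}|Z^3-\bar m|,\quad \sigma_\alpha\int_0^{\bar\kappa/r_\alpha}(S^g-Z^g),\quad \sigma_\alpha\int_0^{\bar\kappa/r_\alpha}|Z^g-D_i^g|.\tag7$$

**A first bound on $E$.** We apply Lemma 5(b) at each level.

At level 3, take $t'=(\bar\kappa-t)/(2v)$ and use $\hat Z^3(t')\lesssim1/t'+1/N$. This gives $\int_0^{\bar\kappa}(\bar m-Z^3)_+\lesssim v\log(1/v)\lesssim v$. At level 0, taking $t'=1$ gives a contribution $O(v)$. At levels 1 and 2, we get $D_i^g(t+\hat L^g(\Delta))\le Z^g(t)+\Delta+\epsilon$. Hence
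$$\int_0^t(D_i^g-Z^g)_+\lesssim\Delta+\hat L^g(\Delta)\qquad(\Delta\ge v,\ t\lesssim1).\tag8$$
Lemma 5(c) gives $\hat L^g(\Delta)\lesssim v/\Delta$. Taking $\Delta=\sqrt v$ shows that $E$ is small.

By (4), $\int_0^tS^0=\min\{t,1\}+\mathrm{negl}$. Applying (6) and (7) three times gives
$$\bar m\bar\kappa\approx\sum_{i,j,l}m_im_jm_l\min\{\bar\kappa,r_ir_jr_l\}.$$
Divide by $\bar\kappa\gtrsim\Gamma^{-9}$ and compare with the definition of $\bar m$. Every term is nonincreasing in $\bar\kappa$, and the term for three main colors is $\min\{1,10^{-3}/\bar\kappa\}$. Thus $\bar\kappa\approx1$.

At level 0 there are tight ranks larger than one, so $D_i^0\approx Z^0\approx\mathbf 1_{[0,1]}$. Parts (a) and (b) follow.

**The sharp bound.** Put $\tau_1=10^7\bar\kappa$, $\tau_2=10^{12}\bar\kappa$, $s_1=N^{1/2}$ and $s_2=N^{1/4}$. Let
$$\Omega_g=\int_0^{s_g}S^g-\int_0^{\tau_g}Z^g.$$
By (1), $\int_{\tau_g}^{s_g}Z^g\le\Omega_g$. Also $\int_0^{s_g/2}\hat Z^g\le\Omega_g$: apply (1) to the union of the top $\tau_g$ ranks of $x$ and the top $s_g/2$ ranks of $\hat x$.

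The rank $\tau_1$ belongs to the word (first stop, main), and $S^1\le2/N$ beyond it. Thus (7) gives $\Omega_1\lesssim\Gamma^2E$.

The rank $\tau_2$ belongs to the second stop. To bound $S^2$ beyond it, use (6) and $D_i^1(\tau)\le Z^1(\tau/2)+\hat Z^1(\tau/2)+\epsilon$. Since $\tau_2/(2r_i)\ge\tau_1$, we get $\Omega_2\lesssim\Gamma^3E+\Omega_1\lesssim\Gamma^3E$.

Markov's inequality now gives $\hat L^g(\Delta)\lesssim\eta_gE/\Delta$. By (8), $E\lesssim\Delta+\eta_2E/\Delta$. Taking $\Delta=n^c\eta_2$, with $c$ large, yields $E\lesssim\eta_2$. This proves (c) and the first bound in (d). The second follows from (8) with $\Delta=\sqrt{\eta_g\eta_2}$. ∎

### 5.3 Windows

Let $J$ be an interval between two tight ranks of one level. By (1) and Lemma 6(a),
$$\int_JZ\approx\int_JS,\qquad \int_J(Z-z)_+\le\int_J(S-z)_++\text{small}\quad\text{for all }z.\tag9$$
So if $S$ stays in an interval on $J$, then so does $Z$, up to a small $L^1$ error. In particular, a nearly constant supply forces $Z\approx S$.

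Similarly, if $t_0$ is tight, then $\int_t^{t_0}Z\ge\int_t^{t_0}S-\text{small}$ for $t<t_0$. The reverse inequality holds to the right of $t_0$. Thus a jump of $S$ at a tight rank is inherited by $Z$.

The *value window* of node $k$ is $J_k^1=q_k[1-\frac w2,1+\frac w2]$, at level 1. Its *gate window* is $J_k^2=\frac{q_k}{10}[1-w,1+w]$, at level 2.

Let $z_k=\sum_{i:r_i>q_k}m_i$. For $|s|\le\frac12$, let $Y_k(s)$ be $Z^1(q_k(1+sw))-z_k$, clipped to $[0,1]$. Extend $Y_k$ by $1$ to the left and $0$ to the right. The *value* of node $k$ is
$$\xi_k=8\int_{-1/2}^0(1-Y_k(s))\,ds\in[0,4].$$
With $\psi_a(s)=\mathbf 1[s<-a]-\mathbf 1[s>a]$ and $m_{kk}=1$, put
$$\Phi_k=2m_{0k}\big(10^{12}\psi_\zeta+10^{15}\psi_\omega\big)+\sum_{l\in\mathrm{In}(k)\cup\{k\}}m_{lk}\big(2\psi_{1/2}+\mathbf 1[s<0]+Y_l-1\big).$$

**Lemma 7.** *The endpoints of each window $J$ are tight, and no tight rank lies in its interior.*

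*(a) On $J_k^1$, we have $S^1(q_k(1+sw))\approx z_k+\mathbf 1[s<0]$ and $Z^1(q_k(1+sw))\approx z_k+Y_k(s)$. On $J_k^2$, we have $S^2(\frac{q_k}{10}(1+sw))\approx\mathrm{const}+\Phi_k(s)$.*

*Call the interval $I=[z_-,z_+]$ spanned by the stated formula for $S$ the range of $J$.*

*(b) Outside a small neighborhood of $J$, both $Z$ and $D_*$ are at least $z_++1-\mathrm{small}$ before $J$, and at most $z_--1+\mathrm{small}$ after $J$.*

*Proof.* Each $r_i$ is a number in $[\frac12,2]$ times $10^{e_i}$. The exponent $e_i$ is $-1$ for the main color and links, $0$ for steps, $1$ for borders, and $4$ for the auxiliary color. It is $-3$ or $-4$ for pins, and $-6$ or $-12$ for stops. Distinct products of two numbers $q_k$ differ by a relative amount at least $1/(4n^4)$, which is much larger than $w$.

Only the borders of $k$ give level-2 tight ranks near $J_k^2$, and these are its endpoints.

A level-1 tight rank near $J_k^1$ requires $e_i+e_j=0$. Two steps give a rank below one. A border with a link or the main color gives $q_k(1\pm w)$ or a distant rank. The auxiliary color with the pin of $i$ gives $r_i$. This proves the first assertion. It also shows that $r_i$ is tight for every pinned color $i$.

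The formulas on $J_k^1$ follow from Lemma 6(b) and (9). For $|s|<1$, the same facts give
$$Z^1(q_l(1+sw))\approx\mathrm{const}+\begin{cases}\psi_{1/2}+Y_l,&l\ge1,\\10^{12}\psi_\zeta+10^{15}\psi_\omega,&l=0.\end{cases}$$

On $J_k^2$ we have $S^2(t)\approx\sum_im_iZ^1(t/r_i)$. Each interval $J_k^2/r_i$ has tight endpoints. The $i$th term is therefore nearly constant unless $r_ir_j\in J_k^2$ for some color $j$. This requires $e_i+e_j=-1$. By unique factorization, one of the two colors is a link $l\to k$ and the other is a step of $l$, where the main color counts as the link $k\to k$.

When $i$ is the link, it contributes $m_{lk}$ times the displayed profile. When $i$ is the step $(l,j)$, it contributes a jump of height $m_im_{lk}$ at $s=j$, because the link is pinned. These contributions sum to $\Phi_k$, up to a constant.

Finally, the supply jumps by at least one at each endpoint of a window. For $J_k^1$ this is due to the steps $(k,\pm\frac12)$. For $J_k^2$ it is due to the steps $(k,\pm1)$, copied by the main color. These jumps are inherited by $Z$, and by $D_*$ through Lemma 6(b). This proves (b). ∎

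By (b), the range of a level-$g$ window lies in $[1,m^g-1]$, up to small errors. Also, $Y_k$ has mean $\approx\frac12$. Hence on each window $S$ has mean $\approx(z_-+z_+)/2$. It is close to $z_+$ on the first fifth of the window and to $z_-$ on the last fifth.

## 6 Prices inside a window

The errors in Lemma 6(c) are as large as the effects that drive the gates. This section obtains negligible errors by using the large number of forts.

### 6.1 Convexified costs

Fix $g\in\{1,2,3\}$. Use level-$g$ units, but measure deficits in level-$(g-1)$ units. A bundle then has total $\sum_im_i\operatorname{avg}d$ and cost $\sum_im_i\operatorname{avg}h_i^{g-1}(d)$, with averages over the forts of color $i$. We consider only deficits within the cap $c_g$.

For $\mu>0$, let $a_i(\mu)$ be the largest maximizer of $\mu d-h_i^{g-1}(d)$. Put $z(\mu)=\sum_im_ia_i(\mu)$ and
$$\check h_i^{g-1}(d)=\int_0^\infty(d-a_i(\mu))_+\,d\mu,\qquad C(z)=\int_0^\infty(z-z(\mu))_+\,d\mu.$$
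The function $\check h_i^{g-1}$ is the convex envelope of $h_i^{g-1}$. A bundle with total $z$ satisfies
$$\text{cost}-C(z)=\sum_im_i\operatorname{avg}(h_i^{g-1}-\check h_i^{g-1})(d)+\int_0^\infty\Big[\sum_im_i\operatorname{avg}(d-a_i(\mu))_+-(z-z(\mu))_+\Big]d\mu.\tag{10}$$
Both the first sum and the integrand are nonnegative.

By Lemma 5(a) and convexity, $C$ is $\Gamma^{O(1)}$-Lipschitz on $[0,m^g-\frac18]$. Let $z\le m^g-\frac14$. Switching forts one at a time, as in Section 5.2, gives a bundle with total at least $z$ and cost at most $C(z)+\mathrm{negl}$. Since $u$ is negligible in these units,
$$K,\hat K\le C+\mathrm{negl}\quad\text{on }[0,m^g-\tfrac14].\tag{11}$$

Call an allocation of $A$ *good* if its net payoff is at least $u-\epsilon$, its deficits respect the cap, and $x+\hat x\le m^g-\frac12$. The first two conditions fail on negligible mass, by (4). The third fails on mass $O(1)$.

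A good allocation has cost at most $C(x+\hat x)+\mathrm{negl}$, since otherwise it could switch bundles. So (10) is negligible for it. It also satisfies $K(x)+\hat K(\hat x)\ge C(x)+C(\hat x)-\mathrm{negl}$, because $C$ is convex and $C(0)=0$. By (11),
$$K(x)\ge C(x)-\mathrm{negl},\qquad\hat K(\hat x)\ge C(\hat x)-\mathrm{negl}.\tag{12}$$

We also need that small budgets are cheap:
$$C\text{ has slope }O(v/\eta_g)\text{ on }[0,10^{-5}]\qquad(g=1,2).\tag{13}$$
To see this, take $t\in[10^3,2\cdot10^3]$ for $g=1$, and $t\in[10^7,2\cdot10^7]$ for $g=2$. By (6), $\lambda^g(t)\lesssim v/\eta_g$.

For most such $t$, the auxiliary color has deficit $d=D_i^{g-1}(t/10^4)\ge10^{-4}$. For $g=1$ this follows from $D_i^0\approx\mathbf 1_{[0,1]}$. For $g=2$ it follows from $D_i^1\approx Z^1$ and
$$10^7Z^1(\tau)\ge\int_\tau^{10^7}S^1-\text{small}\ge10^4-\tau-\text{small}.$$
By Lemma 6(c) and $\varphi_i\ge0$, one such deficit has $h_i^{g-1}(d)\le\lambda^g(t)d+O(\eta_2)$. Thus $C(10^{-4})\lesssim v/\eta_g$, and convexity gives (13).

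Write $d_i^g(t)=D_i^{g-1}(t/r_i)$.

**Lemma 8.** *Let $J$ be a window of level $g$, or the top interval $[0,1]$ of level 3. All but a small mass of the allocations with rank in $J$ are good. All prices $\mu$ outside a set of negligible measure satisfy the following, and we call these prices regular.*

*(i) $\int_J(S-z(\mu))_+\approx\int_J(Z-z(\mu))_+$.*

*(ii) For $t\in J$ outside a set of small measure, the numbers $d_i^g(t)-a_i(\mu)$ are all at least $-\mathrm{small}$ or all at most $\mathrm{small}$.*

*Proof.* Let $t_0$ be an endpoint of $J$. By (1) and tightness, allocations of rank at most $t_0$ have small total flank spending and small total unspent budget. With the bounds on $Z$, this proves the first claim.

Restrict to these allocations, and rearrange the deficit on a random fort of color $i$. The result is pointwise at most $d_i^g$. By tightness, it has nearly the same integral on $[0,t_0]$. Now subtract the statements for the two endpoints of $J$. For every $O(1)$-Lipschitz function $\phi$ with $\phi(0)=0$, we get
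$$\mathbb E[\operatorname{avg}\phi(d);\ \text{good, rank in }J]\approx\int_J\phi(d_i^g).\tag{14}$$
Discarding allocations that are not good is harmless, by Lemma 5(c).

Average (10) over good allocations with rank in $J$. The averaged integrand is negligible for all $\mu$ outside a negligible set. For such $\mu$, (14) and (9) give
$$\sum_im_i\int_J(d_i^g-a_i(\mu))_+\le\int_J(Z-z(\mu))_++\text{small}\le\int_J(S-z(\mu))_++\text{small}.$$
Pointwise, $\sum_im_i(d_i^g-a_i(\mu))_+$ exceeds $(S-z(\mu))_+$ by the smaller of the two sums $\sum_im_i(d_i^g-a_i(\mu))_\pm$, up to $O(1/N)$. Both assertions follow. ∎

### 6.2 Attacks and supporting lines

Now let $g\in\{1,2\}$. An allocation of $B$ *attacks color $i$ at $e$* if it bids $M-e>M/2$ on a fort of that color. Let $K_i(z)$ be the mass of attackers of color $i$ with $y\le z$. The mass of those with $e<z$ is $\sigma_ih_i(z)$, so $K_i\ge\sigma_ih_i$. Here and below, $h_i=h_i^g$.

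By Lemma 5(c), all bids of at most $M/2$ on forts together win $O(N^{-5})$ in unscaled units. So, outside probability $\epsilon$, an allocation of $B$ satisfies
$$L(y)+\hat L(\hat y)\le R_i(e)+\mathrm{negl},\tag{15}$$
with $R_i(e)$ omitted if there is no attack.

If $y\le Z(t)$ and $t\gtrsim1$, then (15) forces an attack with $e<D_i(t^-)$, where $t^-=t-\mathrm{negl}$. Consequently,
$$K(Z(t))=\sum_iK_i(Z(t))+\mathrm{negl},\qquad K_i(Z(t))\le\sigma_ih_i(D_i(t^-))+\mathrm{negl}.\tag{16}$$

The *parent* of $J_k^1$ is $J_k^2$, and the parent of $J_k^2$ is the top interval. In both cases, $r_*J$ lies in the parent of $J$, at distance $\gtrsim1$ from its ends. Let $I^+=[z_--\frac14,z_++\frac14]$.

**Lemma 9.** *Let $J$ be a window of level $g$.*

*(a) For $\tau\in J$ outside a small set, $h_*(D_*(\tau))\le\check h_*(D_*(\tau))+\mathrm{negl}$.*

*(b) Suppose $\mu$ is regular for the parent and $a_*(\mu)\in I^+$. Then $S^{g+1}-z(\mu)$ is at least $\frac12$ on an initial part of the parent, and at most $-\frac12$ on a final part. Both parts have length $\gtrsim1$.*

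*(c) There are affine functions $f_i\le h_i$ such that, after trimming a small interval from each end of $J$,*
$$\int_J(K_i-\sigma_if_i)(Z(t))\,dt\lesssim\sigma_i\eta_2.$$
*The slope of $f_*$ lies in $[\frac1{30},2]$, and $0\le\check h_*-f_*\lesssim\eta_2$ on $[z_--\frac12,z_++\frac12]$. For $\tau$ more than a small distance after $J$, we have $h_*(D_*(\tau))\le f_*(z_--\frac12)$.*

*Proof.* For (a), apply (14) on the parent to a bump function that equals one on $I^+$ and vanishes at distance $\frac14$ from it. By Lemma 7(b), all but a small mass of the main deficits in $I^+$ belong to good allocations with rank in the parent. The first sum in (10) is negligible for those allocations.

Part (b) follows from Lemma 7(b) and Lemma 8(ii).

For (c), no tight rank lies inside $J$. So $\lambda^{g+1}(r_i\tau)$ is constant on the trimmed window. Let $f_i$ be the highest line with this slope that lies below $h_i$ within the cap. Then $(h_i-f_i)(D_i(\tau))=\gamma_i^g(\tau)$. The integral bound follows from (16) and Lemma 6(c,d).

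For the main color, the same line works whenever $r_*\tau$ is in the trimmed parent. Its slope is given by (6). This larger set contains ranks on both sides of $J$ with $\gamma_*^g\lesssim\eta_2$. By Lemma 7(b) and convexity, $\check h_*-f_*\lesssim\eta_2$ on the stated interval. The set also contains a rank at a small distance after $J$ with small gap and $D_*\le z_--\frac34$. Monotonicity gives the last claim. ∎

Call $J$ *linear* if no price that is regular for its parent has $a_*(\mu)\in I^+$. Then $\check h_*$ is affine on $I^+$, up to a negligible error.

**Every gate window is linear.** Indeed, $Z^3\approx\bar m$ on the top interval, so Lemma 9(b) would contradict Lemma 8(i).

## 7 The flank makes bids uniform

Let $J$ be a window of level $g$ with range $I$. Let $U$ be the affine function on $J$ that decreases from $z_+$ to $z_-$. Define
$$\Sigma(z)=\int_J\big[(S-z)_+-(U-z)_+\big],\qquad \mathfrak d=\max_{z\in I}\Big|\int_J\big[(Z-z)_+-(U-z)_+\big]\Big|.$$
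Thus $\Sigma\ge0$ says that the supply permits uniform bids. The number $\mathfrak d$ measures how far the actual bids are from uniform.

**Lemma 10.** *Suppose $J$ is linear and $\Sigma\ge-\mathrm{small}$ outside a set $\mathcal N\subseteq I$. Then*
$$\eta_g\,\mathfrak d\lesssim\eta_g/\Gamma+\big|\{\mu\text{ regular for }J:z(\mu)\in\mathcal N\}\big|.$$

*Proof.* Choose a small $\delta$ such that $v$ and all earlier small errors are at most $\delta^4$. Write $\mathrm{err}=O(\eta_g/\Gamma)$ and $\Delta=\Gamma\eta_2$. By Lemma 6(d), $\hat L(\Delta)\le\mathrm{err}$.

Let $f$ be tangent to $\check h_*$ at the midpoint $z_0$ of $I$. By Lemma 9(c), $|f-f_*|\lesssim\eta_2$ on $I^+$, and $\beta=\sigma_*f'$ lies between two positive constants. Put
$$G=K_*-\sigma_*f,\qquad\Theta=C-\sigma_*f-\sum_{i\ne*}\sigma_if_i.$$
The function $\Theta$ is convex. By (11), on $I^+$ we have
$$0\le\sigma_*(h_*-f)\le G\le\Theta+\mathrm{negl}.$$

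Let $\nu$ be the measure of $x$ over good allocations whose rank is in $J$, at distance at least $\delta$ from its ends. Let $I_\delta=[z_-+\delta,z_+-\delta]$, and let $\nu_0$ be the measure of $U$ restricted to $I_\delta$. Since $\sum_{i\ne*}\sigma_i\lesssim\Gamma^{-2}$, equations (12) and (16) and Lemma 9(c) give
$$\int\Theta\,d\nu\le\int G\,d\nu+\mathrm{err},\qquad\int G\,d\nu\lesssim\eta_2.\tag{17}$$
We bound $\int G\,d(\nu-\nu_0)$ from below using $A$'s incentives, and from above using $B$'s.

**Step 1: the lower bound.** Let $\Lambda$ be the image under $z(\cdot)$ of Lebesgue measure on the regular prices with $z(\mu)\in I_\delta$. Put $k(x,z)=(x-z)_+$ for $z\ge z_0$, and $k(x,z)=(z-x)_+$ for $z<z_0$. Let $\ell$ be the left tangent of $\Theta$ at $z_0$, and put
$$\tilde\Theta(x)=\ell(x)+\int k(x,z)\,d\Lambda(z),\qquad\Omega=\int\operatorname{dist}(z,\partial I)\,d\Lambda(z).$$
Then $\tilde\Theta\le\Theta$, with equality on $I_\delta$ up to a negligible error.

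Since $\Theta\ge-\mathrm{negl}$ on $I_\delta$, we have $\ell(z_0)\ge-\mathrm{negl}$ and $|\ell'|\lesssim\ell(z_0)+\Omega+\mathrm{negl}$. The supply is close to each end of $I$ on a fifth of $J$. So Lemma 8(i) gives $\int k(x,z)\,d\nu(x)\gtrsim\operatorname{dist}(z,\partial I)$ for $\Lambda$-almost every $z$. The mean of $\nu$ is $z_0+O(\delta)$. Hence (17) implies $\ell(z_0)+\Omega\lesssim\eta_2$.

It follows that $|\tilde\Theta|\lesssim\eta_2$ within distance $\delta$ of $I$, and that $\Lambda$ has mass $O(\eta_2/\delta)$. Undoing the trimming of $\nu$ and $\nu_0$ costs $O(\delta\eta_2)$. So Lemma 8(i) gives $\int\tilde\Theta\,d(\nu-\nu_0)=\int\Sigma\,d\Lambda+O(\delta\eta_2)$. Therefore
$$\int G\,d(\nu-\nu_0)\ge\int\Sigma\,d\Lambda-\mathrm{err},\qquad\int G\,d\nu_0\lesssim\eta_2.\tag{18}$$

**Step 2: labeling the attackers.** The bound (17) also holds with $\delta/4$ in place of $\delta$. So near each end of $J$, at distance between $\delta/4$ and $\delta/2$, there is a rank with $\Theta(Z)\lesssim\eta_2/\delta$.

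Let $[p_0,p_1]$ be the convex hull of $I_\delta$ and these two bids. Enlarge it by $v/\delta^2$ on both sides to obtain $[p,q]$. Convexity and the Lipschitz bound on $C$ give $\Theta\le v/\delta^3$ on $[p,q]$, and $\Theta(p_1+2\Delta)\le\Gamma^{O(1)}v/\delta$.

Order the attackers of the main color by $e$. For $\tilde e\in[p,q]$, give the *label* $\tilde e$ to the attacker at cumulative mass $\sigma_*f(\tilde e)$. Since $h_*\ge f$, these attackers exist and satisfy $y+\hat y\le e\le\tilde e$. The labels have constant density $\beta$. Below, averages are over labels.

Suppose a main attacker satisfies (15) and has $y\le z$, for some $z$ in the support of $\nu$. Lemma 5(b) and $\hat L(\Delta)<\delta/4$ give $e<p_1+2\Delta$. Its cumulative mass is thus at most $\sigma_*h_*(p_1+2\Delta)\le\sigma_*f(q)$. It follows that $G(z)\le\beta|\{\tilde e:y\le z<\tilde e\}|+\mathrm{negl}$, and so
$$\int G\,d\nu\le\beta\int_p^q\big[L(y)-L(\tilde e)\big]d\tilde e+\mathrm{negl}.\tag{19}$$

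For $z\in I_\delta$, conversely, $G(z)\ge\beta|\{\tilde e:y\le z<\tilde e\}|$. Put $\theta=\min\{\hat y,\Delta\}$. Since $y\le\tilde e-\theta$,
$$\int G\,d\nu_0\ge\beta|J|\operatorname{avg}\theta-\mathrm{err}.\tag{20}$$
In particular, $\operatorname{avg}\theta\lesssim\eta_2$.

Raising $e$ to $\tilde e$ costs $B$ little:
$$\int_p^q\big[R_*(e)-R_*(\tilde e)\big]d\tilde e=\int\big|\{\tilde e:e<D_*(\tau)\le\tilde e\}\big|\,d\tau\le\mathrm{err}.\tag{21}$$
To see this, put $d=D_*(\tau)$. A label in the set satisfies $\tilde e\ge\max\{d,p\}$ and $f(\tilde e)\le h_*(d)$. The set therefore always has length $O(v/\delta^3)$. By linearity and Lemma 9(a), its length is negligible for $\tau\in J$ outside a set of measure $\delta^4$. By Lemmas 7(b) and 9(c), it is empty for $\tau$ more than $\delta^4$ away from $J$.

**Step 3: the flank bids cannot be concentrated.** Let $\mathcal S$ be the closed set of $z\in[0,1]$ with $\hat K(z)\ge C(z)-\mathrm{negl}$, using the error from (12). It contains zero and every flank bid in $[0,1]$ of a good allocation.

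For a label with $\theta>0$, choose $s\in\mathcal S\cap[0,\theta)$ within $1/N$ of the supremum of this set, and put $\theta^-=\min\{\theta,s+2/N\}$. If $\theta=0$, put $\theta^-=0$. No good allocation bids in $[\theta^-,\theta)$, and the other allocations have mass $O(1)$. Hence
$$\hat L(\theta^-)\le\hat L(\hat y)+\hat L(\Delta)+O(v)\le\hat L(\hat y)+\mathrm{err}.\tag{22}$$

Let $\theta_0$ be a median of $\theta^-$, and put
$$\varsigma_0=\operatorname{avg}|\theta^--\theta_0|,\qquad\varsigma=\varsigma_0+\operatorname{avg}(\theta-\theta^-).$$
We claim that $\varsigma\gtrsim\eta_g$. We may assume that $\varsigma\le\eta_g$.

For half of the labels, both $\theta$ and $\theta^-$ are within $2\varsigma$ of $\theta_0$. Only a fraction $O(1/\Gamma)$ of the labels have $\hat y\ge\Delta$. By (11), a negligible fraction have $\hat y=0$. The remaining labels of this half have mass $\gtrsim1$. Let $s_0\in\mathcal S$ be the infimum of their points $s$. Their flank bids lie in $(s_0,s_1]$, where $s_1=s_0+4\varsigma+4/N$. By (11) and (13),
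$$v\lesssim\hat K(s_1)-\hat K(s_0)\le C(s_1)-C(s_0)+\mathrm{negl}\lesssim v\varsigma/\eta_g+\mathrm{negl}.$$
This proves the claim.

**Step 4: exchanging flank bids.** Let $\chi=\pm1$ be a function of the label with mean zero and $\operatorname{avg}(\chi\theta^-)=\varsigma_0$. Let $\phi$ be an $O(1)$-Lipschitz function with $|\phi|\le1$ and mean zero on $[p,q]$. Pair labels $(\tilde e,\tilde e')$ with density proportional to $1+\phi(\tilde e)\chi(\tilde e')$. Both marginals are uniform.

Consider the deviation that attacks at $\tilde e$, bids $\theta'=\theta^-(\tilde e')$ on the flank, and bids $\tilde e-\theta'-\epsilon$ on the front. Since $\kappa>0$,
$$R_*(\tilde e)\le L(\tilde e-\theta'-\epsilon)+\hat L(\theta').$$
Combine this with (15), (21) and (22), and average over pairs. The flank terms cancel because the marginals are uniform. With (19), we obtain
$$\int G\,d\nu\le\beta\int_p^q\mathbb E\big[L(\tilde e-\theta'-\epsilon)-L(\tilde e)\ \big|\ \tilde e\big]\,d\tilde e+\mathrm{err}.$$

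A front bid $x$ contributes to the integral only if $x\in[p-2\Delta,q]$. Its contribution is at most $\operatorname{avg}\theta^-+\phi(x)\varsigma_0+O(\Delta^2)$, which is nonnegative and at most $4\Delta$. By Lemma 7(b), all but a small mass of these bids have rank in $J$. Subtracting (20) gives
$$\int G\,d(\nu-\nu_0)\le-\beta|J|\operatorname{avg}(\theta-\theta^-)+\beta\varsigma_0\int_J\phi(Z)+\mathrm{err}.$$

Let $z$ attain $\mathfrak d$. Take $\phi$ to be $\pm c\,(\min\{x,z_+\}-z)_+$ plus a constant, where $c\gtrsim1$. With the appropriate sign, $\int_J\phi(Z)=-c\,\mathfrak d+O(\delta)$. Since $\mathfrak d\lesssim1$ and $\varsigma\gtrsim\eta_g$, the right side above is at most $-c'\eta_g\mathfrak d+\mathrm{err}$ for some $c'\gtrsim1$.

Compare this with (18). We have $|\Sigma|\lesssim1$, and the part of $\int\Sigma\,d\Lambda$ outside $\mathcal N$ is at least $-O(\delta^3\eta_2)$. The lemma follows. ∎

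## 8 The gates

**Proposition 11.** *In every reduced profile, the values $\xi_k$ form a $\frac1{20}$-solution of the threshold circuit.*

*Proof.* Fix a node $k$. Let $\varrho=\Phi_k(-1)\ge10^{18}$ and
$$\Psi(s)=\int_{-1}^s(\Phi_k(s')+\varrho s')\,ds'.$$
On the gate window, measure $z$ from the midpoint of the range. In the coordinate $s$, the function $U$ becomes $-\varrho s$. Up to a small error and the factor $|J_k^2|/2$, we have $\Sigma(z)\ge\Psi(-z/\varrho)$, with equality at $z=0$.

We have $\int_{-1}^0Y_l=1-\xi_l/8$, and $\omega$ was chosen so that $10^{12}(1-2\zeta)+10^{15}(1-2\omega)=-1$. Therefore
$$\Psi(0)=-m_{0k}+\sum_{l\in\mathrm{In}(k)\cup\{k\}}m_{lk}\Big(\frac12-\frac{\xi_l}8\Big)=200\Big(b_k-\sum_{l\in\mathrm{In}(k)}\xi_l\Big)+\frac12-\frac{\xi_k}8.$$

For $|s|<\omega$, we have $|\Phi_k(s)|\le10^4+\zeta\varrho\,\mathbf 1[|s|>\zeta]$. Also, $\zeta(|s|-\zeta)\le s^2/4$. These bounds give
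$$\Psi(s)\ge\Psi(0)-1+\varrho s^2/8\quad(|s|\le\omega),\qquad\Psi(s)\approx\varrho(1-|s|)^2/2\quad(|s|\ge\omega).\tag{23}$$

**Inputs below the threshold.** Suppose $\sum_{l\in\mathrm{In}(k)}\xi_l\le b_k-\frac1{20}$. Then $\Psi(0)\ge10$. By (23), $\Sigma\ge-\text{small}$ on the whole range. Moreover, $\Sigma\gtrsim1$ at distance at least $\frac14$ from its ends.

The gate window is linear, so Lemma 10 gives $\mathfrak d\lesssim1/\Gamma$. By Lemma 8(i), no regular $z(\mu)$ lies in the range at distance at least $\frac14$ from its ends. Lemma 9(b) now shows that the value window $J_k^1$ is linear.

On the value window, the supply takes its two extreme values equally often. Hence $\Sigma\ge-\text{small}$ there as well, and Lemma 10 again gives $\mathfrak d\lesssim1/\Gamma$. Finally,
$$\int_{-1/2}^0Y_k=\min_{z\in[0,1]}\Big\{\frac z2+\int_{-1/2}^{1/2}(Y_k-z)_+\Big\}.$$
So this integral is within $O(1/\Gamma)$ of its uniform value $\frac38$. Thus $\xi_k=1\pm O(1/\Gamma)\ge\frac{19}{20}$.

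**Inputs above the threshold.** Suppose $\sum_{l\in\mathrm{In}(k)}\xi_l\ge b_k+\frac1{20}$. Then $-1600\le\Psi(0)\le-9$, so (9) gives $\mathfrak d\gtrsim1$ on the gate window. By (23), $\Sigma\ge-\text{small}$ outside $\mathcal N=\{|z|\le\zeta\varrho/4\}$. By Lemma 10, the regular prices with $z(\mu)\in\mathcal N$ have measure $\gtrsim\eta_2$.

Fix such a price, and put $a=a_*(\mu)-z_k$. We have $\Phi_k\ge\zeta\varrho/2$ for $s<-\zeta$, and $\Phi_k\le-\zeta\varrho/2$ for $s>\zeta$. Apply Lemma 8(ii) and $D_*^1\approx Z^1$. Up to small errors,
$$Y_k\ge a\text{ on }(-\tfrac12,-\zeta),\qquad Y_k\le a\text{ on }(\zeta,\tfrac12).$$

Assume for a contradiction that $\xi_k>\frac1{20}$. Then
$$\int_0^{1/2}Y_k\approx\int_{-1/2}^0(1-Y_k)>\frac1{160},$$
which forces $a\in[0.01,0.99]$. From now on, work at level 1 and measure bids from $z_k$. We have shown that the slope of $\check h_*$ increases by $\gtrsim\eta_2$ across $[0.01,0.99]$.

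The same assumption gives $\int\min\{Y_k,1-Y_k\}\ge\frac1{160}-\text{small}$. For $z\in[0,1]$, up to the factor $|J_k^1|$,
$$\int_{J_k^1}\big[(S-z)_+-(Z-z)_+\big]\approx\int\min\{(1-z)Y_k,\ z(1-Y_k)\}.$$
By Lemma 8(i), no regular level-1 price has $z(\mu)\in[0.001,0.999]$. So $C$ is affine on this interval, up to a negligible error. Consider
$$\Xi=C-\sigma_*\check h_*-\sum_{i\ne*}\sigma_if_i.$$
Up to negligible errors, $\Xi$ is concave on this interval and nonnegative by (11). Its slope drops by $\gtrsim\eta_2$ across $[0.01,0.99]$. Therefore $\Xi\gtrsim\eta_2$ on $[0.002,0.998]$. The ranks with $Y_k\in[0.002,0.998]$ make up at least a $0.008$ fraction of the value window.

On the other hand, (12), (16) and Lemma 9(a) show that, outside a small set of ranks,
$$\Xi(Z(t))\le\sum_{i\ne*}(K_i-\sigma_if_i)(Z(t))+\sigma_*\big[\check h_*(D_*(t^-))-\check h_*(Z(t))\big]+\mathrm{negl}.$$
The function $\check h_*$ is $O(1)$-Lipschitz on $I^+$. By Lemmas 9(c) and 6(d), the right side has integral at most
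$$O\big(\eta_2/\Gamma^2+\sqrt{\eta_1\eta_2}\big)=O\big(\eta_2/\sqrt\Gamma\big)$$
over any subset of these ranks. This contradicts the lower bound of order $\eta_2$. Hence $\xi_k\le\frac1{20}$. ∎

*Proof of Theorem 1.* The game has polynomial size. By Lemma 4 and Proposition 11, the distribution of $A$'s front bid in any $F^{-64}$-Nash equilibrium defines a $\frac1{20}$-solution $\xi$.

Each $\xi_k$ is the integral of a bounded monotone function of the quantiles of this bid. The interval of ranks involved has inverse-polynomial length. We can therefore estimate every $\xi_k$ within $\frac1{50}$, either by binary search on the CDF or from polynomially many samples. Nonnegative estimates of this accuracy form a $\frac1{10}$-solution. Lemma 3 converts it into a solution of the Pure-Circuit instance. ∎

Corollary 2 follows by running the scheme with $\varepsilon=F^{-64}$.

## 9 Conclusion

The FPTAS of [BG26b] does not extend to player-specific values under the standard assumption that PPAD is hard, even with two players and the classical rules. Our games have very unequal budgets and a growing number of battlefields. The reduction leaves open the complexity for equal budgets and for a constant number of battlefields. It also says nothing about constant $\varepsilon$.
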